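# Worst-Case Complexity of Multi-Step Inertial Hybrid and Shrinking Tseng Algorithms with Meir–Keeler Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the number $T(\tau)$ of iterations that the hybrid and shrinking Tseng algorithms of Wang, Yuan and Jiang need to reach residual $\tau$. The worst case is taken over all Hilbert spaces, with zero slack in the cuts and an initial step size that is not too small. We prove an upper bound for every Meir–Keeler modulus. For the classical modulus $t/(1+t)$, both algorithms have $T(\tau)=\exp(\Theta(\tau^{-1/2}))$ for all bounded inertial coefficients with infimum above $-1$. For the shrinking algorithm and moduli of power type, we find the exact asymptotics of $\log T(\tau)$ without inertia. In that setting, positive momentum raises the complexity to a power greater than one, whereas an explicit $s$-step rule with negative coefficients lowers it to a power that tends to zero as $s\to\infty$. Without inertia, a lower bound of the same order holds already for smooth convex minimization.

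**Keywords:** Meir–Keeler contraction; multi-step inertia; hybrid projection; shrinking projection; iteration complexity

**MSC:** 47H05; 47H09; 47J25; 90C60

## 1. Introduction

### 1.1. Variational Inclusion Problem

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and Lipschitz continuous, and let $G:H\to2^H$ be maximal monotone. We study the inclusion
$$0\in Fx+Gx. \tag{1}$$

Tseng's method [1] converges weakly to a solution. One obtains strong convergence by turning each step into a half-space that contains the solutions and projecting an anchor point onto an intersection of half-spaces. This is the idea of the hybrid method [2–4] and of the shrinking method [5]. Tan, Zhou and Qin [6] combined both with Tseng's step and one inertial term. With a fixed anchor the squared step lengths are summable, so residual $\tau$ is reached in $O(\tau^{-2})$ iterations.

### 1.2. Fixed Point Problem

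Suzuki [8] introduced Meir–Keeler contractions [7] into viscosity approximation. Kimura and Nakajo [9] and Yao et al. [10] used the moving anchor $f(x_n)$, with $f$ such a contraction, in shrinking projection methods. Dong et al. [11] proposed multi-step inertia for fixed point iterations.

Wang, Yuan and Jiang [12] joined these ideas in two algorithms for (1). They proved strong convergence for every Meir–Keeler contraction and all bounded inertial coefficients. Their argument gives no rate, so it leaves open what a Meir–Keeler anchor costs and whether multi-step inertia gains anything.

We address both questions, under the conventions of Section 3. For illustration, consider the class of anchors with
$$\|fx-fy\|\le\frac{\|x-y\|}{1+\|x-y\|}. \tag{2}$$
Picard iteration comes within $\tau$ of the fixed point of $f$ in $O(1/\tau)$ steps. In contrast, the shrinking algorithm without inertia has complexity
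$$T_0(\tau)=\exp\big((c+o(1))\tau^{-1/2}\big),$$
where $c>0$ is given by a one-dimensional variational problem. With constant one-step momentum $\alpha>0$, the complexity is at least $T_0^{\sqrt{1+\alpha}-o(1)}$. With a suitable $s$-step rule, it is at most $T_0^{2/\sqrt{\log(2s+3)}+o(1)}$.

We know of no published complexity bound for these moving-anchor algorithms. The closest quantitative work on Meir–Keeler anchors is that of Kohlenbach and Pinto [13], who obtain rates of metastability for Browder and Halpern schemes. Park and Ryu [14] determine the oracle complexity of fixed point problems for contractions and nonexpansive maps. The relaxed quasi-orthogonality of Feischl [15] controls Galerkin solutions on nested subspaces, and a version for strongly monotone nonlinear operators is used in [16]. Those estimates need a uniform stability constant, which $I-f$ lacks in the class (2).

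Our proofs use several known ideas. The logarithmic time scale is the one familiar from triangular truncation [17]. The extremal sequences are screw lines in the sense of von Neumann and Schoenberg [18]. Hard instances are built by extending finite data, as in performance estimation [19]. The accelerating weights come from the classical bounded partial sums of the square wave [20].

## 2. Preliminaries

**Definition 1.** A *gauge* is a convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $0<\phi(v)\le v$ for $v>0$. A map $f$ is a *$\phi$-contraction* if
$$\|fx-fy\|^2\le\|x-y\|^2-\phi(\|x-y\|^2)$$
for all $x,y$ in its domain. A gauge has *power type $\kappa>0$* if $\phi(tv)/\phi(v)\to t^{1+\kappa}$ as $v\downarrow0$, for every $t>0$.

By monotonicity, this limit is locally uniform in $t$. The class (2) corresponds to $\phi(v)=v-v/(1+\sqrt v)^2\sim2v^{3/2}$, which has power type $1/2$.

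Recall that $f$ is a *Meir–Keeler contraction* if for each $t>0$ there is $t'>t$ such that $\|x-y\|<t'$ implies $\|fx-fy\|<t$.

**Lemma 1.** *A map $f:H\to H$ is a Meir–Keeler contraction if and only if it is a $\phi$-contraction for some gauge $\phi$.*

**Proof.** Sufficiency follows from the continuity of $\phi$. Conversely, a Meir–Keeler contraction is nonexpansive. By [8, Proposition 2], there are $\varrho_j\in(0,1)$ with $\|fx-fy\|\le\varrho_j\|x-y\|$ whenever $\|x-y\|\ge1/j$. Take $\phi(v)=\sum_{j\ge1}2^{-j}(1-\varrho_j^2)(v-j^{-2})_+$. □

The following extension result is of the type studied by Grünbaum and Zarantonello [21]. We include a proof.

**Lemma 2.** *A $\phi$-contraction from a subset of $H$ into $H$ extends to a $\phi$-contraction on $H$.*

**Proof.** The function $\psi(v)=v-\phi(v)$ is concave and nonnegative, hence nondecreasing. By Zorn's lemma and the weak compactness of balls, it suffices to extend finite data $u_i\mapsto a_i$ to one more point, which we may take to be $0$.

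Let $a$ minimize $\max_i\big(\|a-a_i\|^2-\psi(\|u_i\|^2)\big)$. Then $a=\sum\lambda_ia_i$ for a probability vector $\lambda$ supported on the active indices. The minimum equals
$$\tfrac12\sum_{i,j}\lambda_i\lambda_j\|a_i-a_j\|^2-\sum_i\lambda_i\psi(\|u_i\|^2).$$
It is therefore nonpositive provided that
$$\sum_{i,j}\lambda_i\lambda_j\psi(\|u_i-u_j\|^2)\le2\sum_i\lambda_i\psi(\|u_i\|^2).$$

On finitely many arguments, $\psi$ is a nonnegative combination of functions $\min\{v,c\}$, so we need only treat one of these. Let $I=\{i:\|u_i\|^2<c\}$ and $m=\sum_I\lambda_i$. The pairs in $I\times I$ contribute at most $2\sum_I\lambda_i\|u_i\|^2$. The others contribute at most $c(1-m^2)\le2c(1-m)$. □

For $0<v\le1$ and $\kappa>0$, define
$$\Lambda(v)=\pi\sup_Y\int_v^1\frac{\sqrt{Y'(t)}}{Y(t)+\phi(t)}\,dt,\qquad c_\kappa=\pi\sup_Y\int_1^\infty\frac{\sqrt{Y'(t)}}{Y(t)+t^{1+\kappa}}\,dt. \tag{3}$$
Both suprema are over nonnegative, nondecreasing, locally absolutely continuous functions $Y$.

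**Lemma 3.** *We have $\pi\sqrt{1+\kappa}/\kappa\le c_\kappa\le\pi/(1-2^{-\kappa/2})$, and*
$$\frac\pi2\log\frac{\phi(1)}{\phi(v)}\le\Lambda(v)\le\frac{\pi}{\log2}\int_{v/2}^1\frac{dt}{\sqrt{t\phi(t)}}.$$
*If $\phi$ has power type $\kappa$, then as $v\downarrow0$,*
$$\Lambda(v)\le(c_\kappa+o(1))\sqrt{v/\phi(v)},\qquad\log(1/\phi(v))=o\big(\sqrt{v/\phi(v)}\big).$$

**Proof.** For the lower bounds, take $Y=t^{1+\kappa}$ and $Y=\phi$, and use $\phi'\le1$. By the Cauchy–Schwarz inequality, an interval $[a,b]$ contributes at most $\pi\sqrt{(b-a)/\phi(a)}$ to $\Lambda$, and similarly for $c_\kappa$. Summing over dyadic intervals gives the upper bounds, since $t/\phi(t)$ is nonincreasing.

Now let $\phi$ have power type $\kappa$. For fixed $J$, rescaling $t$ by $v$ and $Y$ by $\phi(v)$ shows that $[v,2^Jv]$ contributes at most $(c_\kappa+o(1))\sqrt{v/\phi(v)}$. For small $t$ we have $2^{1+\kappa/2}\le\phi(2t)/\phi(t)\le2^{2+\kappa}$. Hence the remaining intervals contribute $O(2^{-J\kappa/4}\sqrt{v/\phi(v)})+O(1)$. The same inequalities give $\sqrt{v/\phi(v)}\ge cv^{-\kappa/4}$ and $\log(1/\phi(v))=O(\log(1/v))$. Let $v\to0$ and then $J\to\infty$. □

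For odd $N$, extend $x_1,\dots,x_N\in H$ periodically. In the complexification of $H$, put $\hat x(\xi)=N^{-1}\sum_{n=1}^Nx_ne^{-in\xi}$. Sums over $\xi$ will run over the nonzero multiples of $2\pi/N$ in $(-\pi,\pi)$. Define
$$a_\xi=2\|\hat x(\xi)\|^2,\qquad t_\xi(u)=e^u|\tan(\xi/2)|,\qquad V(u)=\sum_\xi a_\xi\frac{t_\xi(u)^2}{1+t_\xi(u)^2}. \tag{4}$$
The function $V$ is nondecreasing, and $2V(0)$ is the average of $\|x_{n+1}-x_n\|^2$ over a period.

**Lemma 4.** *Let $f$ be a $\phi$-contraction, and let $x_n$ and $f(x_n)$, $1\le n\le N$, lie in a ball of radius $R_1$. Assume that*
$$\langle x_n-f(x_{n-1}),x_m-x_n\rangle\ge0\qquad(2\le n<m\le N). \tag{5}$$
*If $V(u_0)\ge v_0$, where $u_0\ge0$ and $0<v_0\le1$, then for each $\theta\in(0,1)$,*
$$\log N\le u_0+\frac{1+\theta}{(1-\theta)^2}\Lambda\big((1-\theta)^2v_0\big)+C\log\frac2{\phi(v_0)}.$$
*Here $C$ depends only on $\phi$, $R_1$ and $\theta$.*

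**Proof.** *Step 1. An inequality at each time scale.* Put $r_n=x_n-f(x_{n-1})$, with indices modulo $N$. Define $b_\xi$ and $W(u)$ from $(r_n)$ as $a_\xi$ and $V(u)$ were defined from $(x_n)$.

For $u\ge0$, let $q=(e^u-1)/(e^u+1)$. Choose $n$ uniformly in $\{1,\dots,N\}$. Independently, choose $k$ with
$$\mathbb P(k=0)=\tfrac12(1-q),\qquad\mathbb P(k=j)=\tfrac12(1-q^2)q^{j-1}\quad(j\ge1).$$
Then $\mathbb Ek=e^u/2$, and with $t=e^u\tan(\xi/2)$,
$$\mathbb E(1-e^{ik\xi})=\frac{1+q}2\,\frac{1-e^{i\xi}}{1-qe^{i\xi}}=\frac{t^2-it}{1+t^2}. \tag{6}$$
By Parseval's identity, $V=\mathbb E\|x_{n+k}-x_n\|^2$ and $W=\mathbb E\|r_{n+k}-r_n\|^2$.

Let $K=\mathbb E\langle r_{n+k}-r_n,x_{n+k}-x_n\rangle$. Average the contraction inequality at $x_{n+k-1}$ and $x_{n-1}$, and apply Jensen's inequality. This gives $V-2K+W\le V-\phi(V)$, so $W+\phi(V)\le2K$.

On the other hand, (6) gives
$$\mathbb E\langle r_n,x_n-x_{n+k}\rangle\ge\frac K2-\frac12\sum_\xi\sqrt{a_\xi b_\xi}\,\frac{t_\xi}{1+t_\xi^2}.$$
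For fixed $k\ge1$, condition (5) makes $\langle r_n,x_n-x_{n+k}\rangle$ nonpositive for all but at most $2k$ values of $n$. Each such product is at most $4R_1^2$. Hence
$$W+\phi(V)\le\sum_\xi\sqrt{a_\xi b_\xi}\,\frac{2t_\xi}{1+t_\xi^2}+\frac{16R_1^2e^u}N. \tag{7}$$

*Step 2. A differential inequality.* Set $\tilde V(u)=\frac2\pi\sum_\xi a_\xi\arctan t_\xi(u)$, and define $\tilde W$ likewise. By the Cauchy–Schwarz inequality, the sum in (7) is at most $\pi\sqrt{\tilde V'\tilde W'}$. Let $e^U=\theta\phi(v_0)N/(16R_1^2)$. We may assume $U>u_0$, since otherwise the claim is immediate. Then
$$(1-\theta)(W+\phi(V))\le\pi\sqrt{\tilde V'\tilde W'}\quad\text{on }[u_0,U]. \tag{8}$$

For $0<t\le1$, both $\frac2\pi\arctan t$ and $\frac{t^2}{1+t^2}$ lie between $0$ and $\frac4\pi\frac t{1+t^2}$. Using the symmetry $t\mapsto1/t$ for $t\ge1$, we obtain
$$|V-\tilde V|\le2\tilde V',\qquad|W-\tilde W|\le2\tilde W'.$$
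Since $\tilde V'\le\tilde V$, we have $\tilde V(u_0)\ge v_0/3$. Also $\tilde V\le2R_1^2$ and $\tilde W\le8R_1^2$.

*Step 3. Integration.* Call $u\in[u_0,U]$ *good* if
$$2\tilde V'\le\theta\tilde V\quad\text{and}\quad2\tilde W'\le\theta(\tilde W+\phi(v_0)).$$
Integrating the two logarithmic derivatives shows that the remaining points have measure at most $C\log(2/\phi(v_0))$.

Put $X=(1-\theta)\tilde V$ and $Y=(1-\theta)\tilde W$. At a good point, $(1-\theta)^2v_0\le X\le V$ and $Y\le W+\theta\phi(v_0)$. Thus $Y+\phi(X)\le(1+\theta)(W+\phi(V))$, and (8) yields
$$1\le\frac{1+\theta}{(1-\theta)^2}\cdot\frac{\pi\sqrt{X'Y'}}{Y+\phi(X)}.$$
Since $X'>0$, we may regard $Y$ as a nondecreasing function of $X$. Integrate over the good points and use (3). The range $X\ge1$ contributes at most a constant. This bounds $U-u_0$ as required. □

The next lemma supplies sequences for which this estimate is asymptotically exact.

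**Lemma 5.** *Fix $\kappa>0$ and $\theta\in(0,1/3)$. There are $\ell\ge(1-3\theta)c_\kappa$ and $C$ with the following property. For every small $\epsilon>0$, with $N=\lfloor e^{\ell/\epsilon}\rfloor$, there are $\eta\in(0,C\epsilon^2]$ and vectors $p_k,\sigma_k$ $(k\in\mathbb Z)$ in a real Hilbert space such that:*

*(i) $\langle\sigma_k,p_m\rangle$ equals $0$ for $m>k$, equals $-1$ for $m=k$, and has modulus at most $C\epsilon$ for $m<k$.*

*(ii) $\|p_k\|\le C$, and $\sup_{k,m}|\langle\sigma_k,\sigma_m\rangle-2\delta_{km}|\to0$ as $\epsilon\to0$.*

*(iii) For $1\le j\le N$, the number $V_j=\|p_{k+j}-p_k\|^2$ is independent of $k$ and at least $1$. The vector $\Sigma=\eta(\sigma_k+\dots+\sigma_{k+j-1})$ satisfies $\|\Sigma\|\le C\epsilon$ and*
$$\|p_{k+j}-p_k-\Sigma\|^2\le V_j-(1+\theta)\epsilon^2V_j^{1+\kappa}. \tag{9}$$

**Proof.** *Step 1. A nearly optimal profile.* Take a near maximizer for $c_\kappa$, restrict it to a bounded interval, subtract its initial value, and approximate its derivative in $L^1$. This gives a smooth $Y_*$ on some $[1,v_1]$, with $Y_*(1)=0$ and $Y_*'>0$, whose value in (3) exceeds $(1-\theta)c_\kappa$.

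Parametrize its graph as $(X(t),Y(t))$, $0\le t\le\ell$, with $X(0)=1$ and $X',Y'>0$, so that
$$\pi\sqrt{X'Y'}=Z:=(1+2\theta)(Y+X^{1+\kappa}). \tag{10}$$
Then $\ell\ge(1-\theta)c_\kappa/(1+2\theta)\ge(1-3\theta)c_\kappa$.

*Step 2. The kernel.* Let $D(j)=0$ for $j\le0$ and $D(j)=\frac12\epsilon^2Z(\epsilon\log\min\{j,N\})$ for $j\ge1$. Put
$$\eta=D(1),\qquad\psi(j)=\frac{D(j+1)-D(j)}\eta,\qquad\hat\psi(\xi)=\sum_j\psi(j)e^{-ij\xi}.$$
Then $\psi(0)=1$, and $0\le\psi(j)\le C\epsilon/j$ for $j\ge1$. For small $\epsilon$ we have $\epsilon Z''<Z'$. Hence $y\mapsto Z(\epsilon\log y)$ is concave, and $\psi$ is nonincreasing for $j\ge1$.

For $0<\xi<\pi$, let $J=\min\{N,\max\{1,1/\xi\}\}$ and $t(\xi)=\epsilon\log J$. In the terms of $\hat\psi$ with $j<\lceil J\rceil$, replacing $e^{-ij\xi}$ by $1$ costs $O(\epsilon)$. The other terms vanish if $J=N$. Otherwise their sum is $O(\epsilon/(J\xi))=O(\epsilon)$, by summation by parts. Thus, uniformly in $\xi$,
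$$\eta\hat\psi(\xi)=\tfrac12\epsilon^2Z(t(\xi))\,(1+O(\epsilon)). \tag{11}$$

*Step 3. The vectors.* Give $L^2((0,\pi);\mathbb C)$ the real inner product $\frac1\pi\operatorname{Re}\int_0^\pi a\bar b$. Define
$$\omega(\xi)=\frac12+\frac{\pi\epsilon X'(t(\xi))}{2\max\{\xi,1/N\}},\qquad p_k=\omega^{1/2}e^{ik\xi},\qquad\sigma_k=-\hat\psi\,\omega^{-1/2}e^{ik\xi}.$$
Then $\langle\sigma_k,p_m\rangle=-\psi(k-m)$, which proves (i). The integral of $\omega$ is bounded. The function $|\hat\psi|^2/\omega$ is uniformly bounded and tends pointwise to $2$. Dominated convergence gives (ii).

*Step 4. The increments.* For fixed $g\in C^1[0,\ell]$, uniformly in $1\le j\le N$,
$$\epsilon\int_{1/N}^\pi(1-\cos j\xi)\,g(t(\xi))\frac{d\xi}\xi=\int_0^{\epsilon\log j}g+O(\epsilon). \tag{12}$$
Indeed, the range $\xi<1/j$ contributes $O(\epsilon)$. On $[1/j,\pi]$, the cosine term is $O(\epsilon)$ by integration by parts, and the other term is evaluated by substitution.

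We have $V_j=\frac2\pi\int_0^\pi(1-\cos j\xi)\,\omega\,d\xi\ge1$. By (12), $V_j=X(\epsilon\log j)+O(\epsilon)$. Next,
$$\|\Sigma\|^2=\frac2\pi\int_0^\pi(1-\cos j\xi)\frac{|\eta\hat\psi|^2}{4\omega\sin^2(\xi/2)}\,d\xi.$$
On $(0,1/N)$ we have $\omega\ge c\epsilon N$, so this range contributes $O(\epsilon^3)$. On $[1/N,\pi]$, discard the term $\frac12$ in $\omega$. By (10) and (11), the factor multiplying $1-\cos j\xi$, including $2/\pi$, is at most
$$(1+O(\epsilon))\,\epsilon^3Y'(t(\xi))\,(1/\xi+O(1)).$$
Hence (12) gives $\|\Sigma\|^2\le\epsilon^2(Y(\epsilon\log j)+O(\epsilon))$.

Finally, $2\langle\Sigma,p_{k+j}-p_k\rangle=2D(j)=\epsilon^2Z(\epsilon\log j)$. Expanding the left side of (9) and using the definition of $Z$ proves (9) for small $\epsilon$. □

## 3. Algorithms

Fix a gauge $\phi$ and constants $\mu\in(0,1)$, $\gamma_1>0$, $L\ge\mu/\gamma_1$ and $R>0$. Fix also $s\ge1$ and inertial coefficients $\alpha_{i,n}$, $1\le i\le s$, with $\bar\alpha=\sup|\alpha_{i,n}|<\infty$. We consider all problems, in all real Hilbert spaces, that satisfy the following conditions.

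- **(A1)** $F:H\to H$ is monotone and $L$-Lipschitz continuous.
- **(A2)** $G:H\to2^H$ is maximal monotone.
- **(A3)** $f:H\to H$ is a $\phi$-contraction.
- **(A4)** Some $x^*\in\Omega=(F+G)^{-1}(0)$ is within distance $R$ of $x_0$, $x_1$ and $f(x^*)$.

For $n\ge1$, both algorithms compute
$$\begin{aligned}
w_n&=x_n+\textstyle\sum_{i=1}^{\min\{s,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i}),\\
y_n&=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\qquad z_n=y_n-\gamma_n(Fy_n-Fw_n),\\
\gamma_{n+1}&=\min\{\gamma_n,\ \mu\|w_n-y_n\|/\|Fw_n-Fy_n\|\},\qquad\mu_n=\mu\gamma_n/\gamma_{n+1},\\
S_n&=\{u:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu_n^2)\|w_n-y_n\|^2\}.
\end{aligned}$$
Here $\gamma_{n+1}=\gamma_n$ if $Fw_n=Fy_n$.

**Algorithm 1 (hybrid).** Start with $Q_1=H$ and set
$$x_{n+1}=P_{S_n\cap Q_n}f(x_n),\qquad Q_{n+1}=\{u\in Q_n:\langle x_{n+1}-f(x_n),u-x_{n+1}\rangle\ge0\}.$$

**Algorithm 2 (shrinking).** Start with $C_1=H$ and set
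$$C_{n+1}=C_n\cap S_n,\qquad x_{n+1}=P_{C_{n+1}}f(x_n).$$

These are Algorithms 7 and 8 of [12], with the optional slack $\varepsilon_n$ set to zero. It is shown there that $\Omega$ lies in every $S_n$, $Q_n$ and $C_n$.

Since $w_n-z_n\in\gamma_n(F+G)y_n$, we call $\rho_n=\|w_n-z_n\|$ the *residual*. The *complexity* $T(\tau)$ is the supremum of $\min\{n:\rho_n\le\tau\}$ over all problems satisfying (A1)–(A4). Unspecified constants may depend on the fixed data above, but not on the problem or on $\tau$.

**Lemma 6.** *Both algorithms satisfy (5), and all $x_n$ and $f(x_n)$ lie in a ball whose radius $R_1$ depends only on $\phi$ and $R$. For $\mu'\in(\mu,1)$,*
$$\operatorname{dist}(w_n,S_n)\ge\rho_n/(1+\mu'^2)$$
*for all but at most $\log(\gamma_1L/\mu)/\log(\mu'/\mu)$ indices $n$.*

**Proof.** For $m>n$, we have $x_m\in Q_n$ in Algorithm 1 and $x_m\in C_n$ in Algorithm 2. This gives (5). With $\varrho=\sqrt{1-\phi(1)}$,
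$$\|x_{n+1}-x^*\|\le\|f(x_n)-x^*\|\le\varrho\|x_n-x^*\|+1+R.$$
So we may take $R_1=(1+R)/(1-\varrho)$.

Expanding the squares gives
$$S_n=\{u:2\langle w_n-z_n,w_n-u\rangle\ge\rho_n^2+(1-\mu_n^2)\|w_n-y_n\|^2\}. \tag{13}$$
Monotonicity of $F$ and the step rule give $\rho_n^2\le(1+\mu_n^2)\|w_n-y_n\|^2$. If $\mu_n\le\mu'$, the right side of the inequality in (13) is therefore at least $2\rho_n^2/(1+\mu'^2)$. At every other index, $\gamma_n/\gamma_{n+1}>\mu'/\mu$. The count follows from $\mu/L\le\gamma_n\le\gamma_1$. □

We next show how to force the algorithms along a prescribed sequence.

**Lemma 7.** *Let $x_0=x_1,x_2,\dots,x_{N+1}$ and nonzero $\nu_1,\dots,\nu_N$ belong to a Hilbert space $E$, and let $\eta\in(0,1)$. Form $w_k$ by the inertial rule, and put*
$$r_2=\nu_1,\qquad r_{k+1}=(1-\eta)r_k+\eta\nu_k\quad(k\ge2),\qquad d_k=-\frac{\langle\nu_k,w_k\rangle}{\|\nu_k\|^2}\nu_k.$$
*Assume that:*

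*(a) $\langle\nu_k,w_k\rangle<0$, and $\langle\nu_k,x_m\rangle=0$ for $m>k$;*

*(b) $x_k\mapsto x_{k+1}-r_{k+1}$, $1\le k\le N$, is a $\phi$-contraction;*

*(c) $\langle d_k,w_m\rangle+\langle d_m,w_k\rangle+2\langle d_k,d_m\rangle\ge0$ for $k\ne m$.*

*Identify $E$ with $E\times\{0\}$. Then there are $F,G,f$ on $E\times E$, satisfying (A1)–(A3) with $0\in\Omega$, for which both algorithms generate the given points, with $\rho_k=(1+\mu^2)\|d_k\|$ for $k\le N$.*

**Proof.** Extend the map in (b) to $f$ by Lemma 2. Since $\langle d_k,w_k+d_k\rangle=0$, condition (c) says that the pairs
$$(0,0)\quad\text{and}\quad\big(w_k+d_k,\,-(1+\mu^2)d_k/\gamma_1\big),\quad k\le N,$$
form a monotone set. Extend it to a maximal monotone operator $A_0$ on $E$, and define
$$F(u,u')=\frac\mu{\gamma_1}(-u',u),\qquad G(u,u')=(A_0u\times\{0\})-F(u,u').$$
The operator $F$ is bounded and skew. A maximal monotone operator plus a continuous, everywhere defined monotone one is maximal monotone [22], so (A2) holds. Also $\gamma_n\equiv\gamma_1$.

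Substitution gives $y_k=(w_k+d_k,\mu d_k)$ and $w_k-z_k=-(1+\mu^2)d_k$. By (13) and (a), $S_k=\{u:\langle\nu_k,u\rangle\ge0\}$.

Now argue by induction. The vector $x_{k+1}-f(x_k)=r_{k+1}$ is a nonnegative combination of $\nu_1,\dots,\nu_k$, and all these constraints are active at $x_{k+1}$. So $x_{k+1}$ is the next iterate of Algorithm 2. In Algorithm 1, $Q_k=\{u:\langle r_j,u\rangle\ge0,\ 2\le j\le k\}$. These constraints are also active at $x_{k+1}$, and the recursion for $r_{k+1}$ gives the same conclusion. □

**Test sequences.** We apply Lemma 7 to two versions of the vectors of Lemma 5. The *plain* version uses them unchanged, and for it we write $\chi=\mathbf 1_{\{0\}}$.

For the *padded* version, fix a finitely supported $\chi:\{0,1,\dots\}\to[-1,1]$ with $\chi(0)=1$. We require the sums $\sum_{i=1}^j\chi(i)$ to be nonnegative, and to vanish for large $j$. Adjoin a new orthonormal family $(\zeta_k)_{k\in\mathbb Z}$, and replace $p_k$ and $\sigma_k$ by
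$$p_k+\zeta_k\quad\text{and}\quad\sigma_k-\sum_{i\ge1}\chi(i)\zeta_{k-i}.$$
The added part of $\Sigma$ has norm $O(\epsilon^2)$, because the partial sums of $\chi$ eventually vanish. Its inner product with $\zeta_{k+j}-\zeta_k$ is $\eta\sum_{i=1}^{j-1}\chi(i)\ge0$. So for small $\epsilon$, inequality (9) holds with right side $V_j-\epsilon^2$, where $V_j$ now refers to the new vectors.

In either version, let $C_0$ bound all $V_j$, independently of $\epsilon$. Adjoin two further orthonormal vectors $e,e'$. For $\lambda,P,\delta>0$, put $\Sigma_k=\eta\sum_{j=2}^{k-1}\sigma_j$ and
$$\begin{aligned}
x_0=x_1&=\lambda(\sqrt{2C_0}\,e'-\delta e),&\nu_1&=\lambda Pe,\\
x_k&=\lambda p_k,&\nu_k&=\lambda(\sigma_k+\Sigma_k+Pe)\qquad(k\ge2).
\end{aligned}$$
Then $r_k=\lambda(\Sigma_k+Pe)$. Write
$$M_{km}=-\lambda^{-2}\langle\nu_k,x_m\rangle,\qquad B_{km}=-\lambda^{-2}\langle\nu_k,w_m\rangle,\qquad A_{km}=\lambda^{-2}\langle\nu_k,\nu_m\rangle.$$
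With $t_k=B_{kk}/A_{kk}$, we have $d_k=t_k\nu_k$, and (c) becomes
$$t_kB_{km}+t_mB_{mk}\le2t_kt_mA_{km}. \tag{14}$$

**Lemma 8.** *Fix $P$ and $\delta$. The following hold as $\epsilon\to0$, uniformly in the indices.*

*(i) $M_{km}=0$ for $m>k$, $M_{k0}=M_{k1}=P\delta$, and $M_{km}=\chi(k-m)+o(1)$ for $2\le m\le k$.*

*(ii) $A_{1m}=P^2$, and $A_{km}=P^2+O(1)$ with a constant independent of $P$. In the plain version, $A_{km}=P^2+2\delta_{km}+o(1)$ for $k,m\ge2$.*

*(iii) Suppose $\phi(v)/v\to0$ as $v\to0$. For small $\lambda$ and $\epsilon$, condition (b) holds if $\phi(C_0\lambda^2)\le\epsilon^2\lambda^2$. In the plain version, it also holds if $\phi(\lambda^2v)\le(1+\theta)\epsilon^2\lambda^2v^{1+\kappa}$ for $1\le v\le C_0$.*

**Proof.** Parts (i) and (ii) follow from Lemma 5 and $\|\Sigma_k\|=O(\epsilon)$. For two indices that are at least $2$, part (iii) follows from (9) or its padded form, since $V_j$ does not depend on $k$. For the pair $x_1,x_m$, the squared distance is at least $2C_0\lambda^2$, whereas that of the images is at most $C_0\lambda^2$. This suffices because $v-\phi(v)$ is nondecreasing and is at least $v/2$ for small $v$. □

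In these examples $\|x_1\|=O(\lambda)$ and $\|f(0)\|\le\|f(x_1)\|+\|x_1\|=O(\lambda)$. Thus (A4) holds for small $\lambda$.

## 4. Main Results

**Theorem 1.** *Consider either algorithm under the conventions of Section 3. There are $c,C>0$ such that, for all small $\tau$,*
$$\log T(\tau)\le C\int_{c\tau^2}^1\frac{dv}{\sqrt{v\phi(v)}}.$$
*If moreover $\phi(v)/v\to0$ as $v\to0$ and $\inf_{i,n}\alpha_{i,n}>-1$, then*
$$\log T(\tau)\ge\frac{c\,\tau}{\sqrt{\phi(C\tau^2)}}.$$
*In particular, for such coefficients and a gauge of power type, $\log T(\tau)=\Theta\big(\tau/\sqrt{\phi(\tau^2)}\big)$.*

**Proof.** *Step 1. The upper bound.* Suppose that $\rho_n>\tau$ for all $n\le N$. We may assume that $N$ is odd and exceeds a suitable constant. By Lemma 6, at least $N/2$ indices $n\in[s+1,N-1]$ satisfy
$$\frac\tau2\le\|w_n-x_{n+1}\|\le\|x_{n+1}-x_n\|+\bar\alpha\sum_{i=1}^s\|x_{n-i+1}-x_{n-i}\|.$$
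Minkowski's inequality gives $V(0)\ge\tau^2/(16(1+s\bar\alpha)^2)$. Now apply Lemma 4 with $u_0=0$ and $\theta=1/2$, followed by Lemma 3.

*Step 2. Choice of a test sequence.* Put
$$b=\min\{1,\,1+\inf\alpha_{i,n}\}>0,\qquad\Delta=\frac b{2s(1+\bar\alpha)}.$$
Choose $\chi$ as in the padded version, with $\chi=1$ on $\{0,\dots,s\}$ and $|\chi(j+1)-\chi(j)|\le\Delta$. For instance, let it decrease slowly to $0$ and then take small negative values until its sum over $j\ge1$ is zero. Use Lemma 5 with $\kappa=1$ and $\theta=1/4$, and set $\delta=1/P$.

*Step 3. Monotonicity.* We have
$$B_{km}=M_{km}+\sum_{i=1}^{\min\{s,m\}}\alpha_{i,m}(M_{k,m-i+1}-M_{k,m-i}).$$
By Lemma 8, $M_{kl}=1+o(1)$ for $\max\{0,k-s\}\le l\le k$. Hence $B_{kk}=1+o(1)$, and (a) holds.

Let $k<m$. Then $B_{km}=-\alpha_{m-k,m}+o(1)$ if $m-k\le s$, and $B_{km}=0$ otherwise. In both cases,
$$B_{km}\le1-b+o(1).$$

Now consider $B_{mk}$. It equals $1$ if $k=1$. For $k\ge2$, its leading term is $\chi(m-k)+o(1)$. Each difference in the sum has modulus at most $\Delta+o(1)$, except $M_{m2}-M_{m1}=\chi(m-2)-1+o(1)$. That exception occurs only for $k\le s+1$. In that case $\chi(m-k)\le\chi(m-2)+s\Delta$, and
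$$\chi(m-2)+\alpha_{k-1,k}(\chi(m-2)-1)\le1$$
because $\alpha_{k-1,k}>-1$. Thus in every case,
$$B_{mk}\le1+s(1+\bar\alpha)\Delta+o(1)=1+b/2+o(1).$$

The entries of $B$ are bounded independently of $P$, and $P^2t_k=1+O(P^{-2})+o(1)$. After multiplication by $P^2$, the right side of (14) therefore exceeds the left side by at least $b/2-O(P^{-2})-o(1)$. Fix $P$ large. For small $\epsilon$, condition (c) holds and $\|d_k\|>\lambda/(2P)$.

*Step 4. Scaling.* Take $\lambda=2P\tau$ and $\epsilon=\sqrt{\phi(C_0\lambda^2)}/\lambda$, which tends to $0$ with $\tau$. Lemmas 7 and 8 give a problem with $\rho_k>\tau$ for all $k\le N$. Hence $\log T(\tau)\ge\ell/\epsilon$.

For a gauge of power type, the dyadic estimate in the proof of Lemma 3 shows that the two bounds have the same order. □

For a gauge of power type $\kappa$, put
$$v_\tau=\frac{2\tau^2}{(1+\mu^2)^2},\qquad\mathcal L(\tau)=c_\kappa\sqrt{\frac{v_\tau}{\phi(v_\tau)}}.$$
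For constant inertial coefficients $\alpha=(\alpha_1,\dots,\alpha_s)$, put
$$\Gamma(\alpha)=\inf_\beta\max_{|z|=1}\Big|1+\sum_{i=1}^s\alpha_i(z^{1-i}-z^{-i})-\sum_{j\ge1}\beta_jz^j\Big|, \tag{15}$$
where $\beta$ ranges over finitely supported probability vectors on $\{1,2,\dots\}$.

**Theorem 2.** *Let $\phi$ have power type $\kappa$, and consider Algorithm 2 under the conventions of Section 3. The following hold as $\tau\to0$.*

*(i) Without inertia, $\log T(\tau)\sim\mathcal L(\tau)$.*

*(ii) If $\alpha_{1,n}\ge\dots\ge\alpha_{s,n}\ge0$ for every $n$, and $\alpha_*=\inf_n\alpha_{1,n}$, then*
$$\liminf\frac{\log T(\tau)}{\mathcal L(\tau)}\ge(1+\alpha_*)^\kappa.$$

*(iii) For constant coefficients, $\limsup\log T(\tau)/\mathcal L(\tau)\le\Gamma(\alpha)^\kappa$.*

*(iv) Let $h_s=\sum_{i=0}^s(2i+1)^{-1}$, and use the harmonic rule*
$$\alpha_j=-\frac1{h_s}\sum_{i=j}^s\frac1{2i+1}\qquad(1\le j\le s).$$
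*Then*
$$\limsup\frac{\log T(\tau)}{\mathcal L(\tau)}\le\Big(\frac2{h_s}\Big)^\kappa\le\Big(\frac4{\log(2s+3)}\Big)^\kappa.$$

**Proof.** *Step 1. Proof of (iii).* Fix $\Gamma'>\Gamma(\alpha)$ and $\mu'\in(\mu,1)$. Choose $\beta$ so that the Laurent polynomial $\Psi$ inside the modulus in (15) satisfies $\max_{|z|=1}|\Psi|<\Gamma'$. Since $\Psi(1)=0$, we have $|\Psi(e^{i\xi})|\le C|\tan(\xi/2)|$. Hence, for a sufficiently large constant $u_0$,
$$|\Psi(e^{i\xi})|^2\le\Gamma'^2\,\frac{t_\xi(u_0)^2}{1+t_\xi(u_0)^2}.$$

Suppose that $\rho_n>\tau$ for all $n\le N$, with $N$ odd. In Algorithm 2, every later iterate lies in $S_n$, and hence so does $\sum_j\beta_jx_{n+j}$. By Lemma 6,
$$\Big\|w_n-\sum_j\beta_jx_{n+j}\Big\|\ge\frac\tau{1+\mu'^2}$$
for all but boundedly many $n$. Passing to the periodic extension changes only boundedly many of these expressions. Parseval's identity then gives
$$\Big(1-\frac CN\Big)\frac{\tau^2}{(1+\mu'^2)^2}\le\frac12\sum_\xi a_\xi|\Psi(e^{i\xi})|^2\le\frac{\Gamma'^2}2V(u_0).$$

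Unless $N\le C/\theta$, we may apply Lemma 4 with
$$v_0=\frac{2(1-\theta)\tau^2}{\Gamma'^2(1+\mu'^2)^2}.$$
Multiplying $v$ by $t>0$ multiplies $\sqrt{v/\phi(v)}$ asymptotically by $t^{-\kappa/2}$. Use Lemma 3 and let $\tau\to0$. Then let $\theta\to0$, $\mu'\to\mu$ and $\Gamma'\to\Gamma(\alpha)$.

*Step 2. Proof of (ii).* Fix $\theta\in(0,1/3)$ and use the plain version with $\delta=1+\bar\alpha$. Choose $P>0$ so small that
$$\frac{1-\bar\alpha P\delta}{\sqrt{1+P^2/2}}>1-\theta.$$
Since $x_0=x_1$, each $w_m$ with $m\ge2$ is an affine combination of $x_1,\dots,x_m$. The weight of $x_m$ is $1+\alpha_{1,m}$. At most $s$ other weights are nonzero, and they lie in $[-\bar\alpha,0]$. For distinct $k,m\ge2$, Lemma 8 therefore gives
$$B_{kk}\ge1+\alpha_*-\bar\alpha P\delta-o(1),\qquad B_{km}\le o(1),\qquad A_{km}=P^2+o(1).$$
The numbers $t_k$ are bounded and bounded away from zero. So (14) holds for these pairs when $\epsilon$ is small.

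For the pair $(1,m)$, we have $B_{1m}\le0$ and $B_{m1}=P\delta=t_1A_{1m}$, so (14) holds again. Also $B_{11}=P\delta$ and $\|d_1\|=\lambda\delta$. Thus (a) and (c) hold, and
$$\|d_k\|=\frac{\lambda B_{kk}}{\sqrt{A_{kk}}}>\frac{(1-\theta)(1+\alpha_*)\lambda}{\sqrt2}\qquad(1\le k\le N).$$

Take
$$\lambda=\frac{\sqrt{v_\tau}}{(1-\theta)(1+\alpha_*)},\qquad\epsilon=\frac{\sqrt{\phi(\lambda^2)}}\lambda.$$
Since $\phi$ has power type $\kappa$, the second criterion of Lemma 8(iii) holds for small $\tau$. Lemma 7 gives $\rho_k>\tau$ for all $k\le N$. Hence
$$\log T(\tau)\ge\frac\ell\epsilon\ge\big((1-3\theta)(1-\theta)^\kappa(1+\alpha_*)^\kappa-o(1)\big)\mathcal L(\tau).$$
Let $\theta\to0$.

*Step 3. Proof of (i).* For $\beta_j=(1-q)q^{j-1}$ and $|z|=1$, formula (6) gives
$$\Big|1-\sum_j\beta_jz^j\Big|=\Big|\frac{1-z}{1-qz}\Big|\le\frac2{1+q}.$$
Truncating, renormalizing and letting $q\to1$ shows that $\Gamma(0)\le1$. Now combine (ii) and (iii).

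*Step 4. Proof of (iv).* For the harmonic rule, the inertial part of (15) is $h_s^{-1}\sum_{i=0}^sz^{-i}/(2i+1)$. Take $\beta_{i+1}=1/((2i+1)h_s)$ for $0\le i\le s$. Then
$$\Gamma(\alpha)\le\frac2{h_s}\max_{0\le x\le\pi/2}|S(x)|,\qquad S(x)=\sum_{i=0}^s\frac{\sin((2i+1)x)}{2i+1}=\int_0^x\frac{\sin((2s+2)t)}{2\sin t}\,dt.$$
On $(0,\pi/2]$, the lobes of the integrand alternate in sign and decrease in size. So the maximum is attained at $x=\pi/(2s+2)$.

Put $y_i=(2i+1)\pi/(2s+2)$. Since $\sin y\le4y(\pi-y)/\pi^2$ on $[0,\pi]$, the maximum is at most
$$\frac\pi{2s+2}\sum_{i=0}^s\frac{4(\pi-y_i)}{\pi^2}=1.$$
Finally, $h_s\ge\frac12\log(2s+3)$. Apply (iii). □

**Remark 1.** Since $h_7>2$, the harmonic rule improves on the algorithm without inertia for every $s\ge7$. Moreover, fix a gauge of power type, a number $\theta>0$, and any bounded rule with $\inf\alpha_{i,n}>-1$. Let $T$ be the complexity of Algorithm 2 under that rule. By Theorems 1 and 2, a harmonic rule of sufficiently large depth has complexity at most $T(\tau)^\theta$ for all small $\tau$.

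## 5. Applications

Consider the minimization of $g+h$, where $g$ is convex with $L$-Lipschitz gradient and $h$ is proper, convex and lower semicontinuous. With $F=\nabla g$ and $G=\partial h$, our algorithms become Algorithms 9 and 10 of [12], and all the upper bounds above apply. Lemma 7 uses a skew operator, but this is not needed to obtain the order of the lower bound.

**Theorem 3.** *Let $\phi$ have power type. Consider either algorithm without inertia, under the conventions of Section 3. Restricted to convex minimization problems, its complexity still satisfies*
$$\log T(\tau)=\Theta\big(\tau/\sqrt{\phi(\tau^2)}\big).$$
*The lower bound holds already for $h=0$ and $g=\frac\mu{2\gamma_1}\operatorname{dist}(\cdot,\Omega)^2$, with $\Omega$ a polytope depending on $\tau$.*

**Proof.** The upper bound is part of Theorem 1. For the lower bound, use the plain version with $P\delta=(1-\mu)^{-1/2}$. Put
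$$u_k=x_k+d_k/\mu,\qquad\Omega=\operatorname{conv}\{u_1,\dots,u_N\}.$$
By Lemma 8, for $k\ne m$,
$$\lambda^{-2}\langle\nu_k,u_m-u_k\rangle=\frac{M_{mm}}\mu-M_{km}-\frac{1-\mu}\mu M_{kk}+O(P^{-2}).$$
Up to an error $O(P^{-2})+o(1)$, this equals
$$\begin{cases}
1,&k,m\ge2,\\
\frac{1-\mu}\mu(P\delta-1),&m=1,\\
\frac{1-\sqrt{1-\mu}}\mu,&k=1.
\end{cases}$$
All three numbers are positive. Hence $P_\Omega x_k=u_k$ for large $P$ and small $\epsilon$.

For the stated $g$, we then have $y_k=x_k+d_k$, $\gamma_k=\gamma_1$ and $w_k-z_k=-(1-\mu)d_k$. Formula (13) gives $S_k=\{u:\langle\nu_k,u\rangle\ge0\}$. With $f$ extended by Lemma 2, the induction in Lemma 7 applies unchanged. It yields $\rho_k>(1-\mu)\lambda/(2P)$ for all $k\le N$.

Take $\lambda=2P\tau/(1-\mu)$ and $\epsilon=\sqrt{\phi(C_0\lambda^2)}/\lambda$. For small $\tau$, condition (b) holds by Lemma 8, and (A4) holds with $x^*=u_1$. Thus $\log T(\tau)\ge\ell/\epsilon$. □

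**Remark 2.** In this example, $g(y_k)-\min g=\rho_k^2/(2\mu\gamma_1)$. With anchors from the class (2), reaching objective gap $\varepsilon$ can therefore take $\exp(c\varepsilon^{-1/4})$ iterations. On the same function, gradient descent with step size $\gamma_1$ multiplies the distance to $\Omega$ by $1-\mu$ at each step.

## 6. Conclusions

Under the conventions of Section 3, the results quantify the two main extensions proposed in [12].

(i) Every Meir–Keeler modulus gives a complexity bound that is independent of the dimension. For moduli of power type, the complexity is stretched exponential for every bounded inertial rule with infimum above $-1$.

(ii) For those moduli and the shrinking algorithm without inertia, the variational problem (3) gives the exact leading term of $\log T(\tau)$.

(iii) In the same setting, positive momentum makes the worst case superpolynomially slower, and the harmonic multi-step rule makes it superpolynomially faster.

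The hard instances depend on $\tau$, and their dimension grows as $\tau\to0$. We have not determined the complexity in a fixed dimension, or the exact leading constant for Algorithm 1 or for nonzero inertia.
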